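# Nearly Optimal Linear Algorithms for Uniform System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—A system in a convex set is observed through linear measurements in Gaussian noise, and $p$ linear functionals of it are to be estimated in the $\ell_\infty$ norm. With high probability, the error bound must hold for all systems at once. A theorem of Saligrama asserts that linear algorithms have optimal sample complexity for this criterion. We show that the assertion is false as stated, and we prove a quantitative replacement that holds for every convex set. If the error may grow by a fixed factor $1+\delta$, however close to one, then affine algorithms need at most $(\log\log p)^{4+o(1)}$ times as much data as the best algorithm. A factor of order $\log\log p$ is necessary. If the error may not grow at all, the factor lies between $(\log\log p)^2$ and $(\log p)^{1/3}$, up to constants. Coordinatewise methods give a factor of order $\log p$. The proof rests on an approximate version, with two summands, of Talagrand's convexity problem.

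**Keywords:** convex analysis, Gaussian measure, linear algorithms, robust identification, sample complexity

## I. INTRODUCTION

An identification problem usually involves two kinds of uncertainty. The system is only known to lie in a set, while the measurement noise is random. Saligrama [15] proposed to treat them together by controlling the probability that the worst-case error over the set is large. This paper asks how much data is lost under that criterion when one uses only linear algorithms, such as instrumental-variable methods.

For deterministic noise in a convex balanced set, nothing is lost in the $\ell_\infty$ norm. This is Smolyak's theorem [19], which Sukharev [17] extended to affine algorithms on sets that are not balanced. For Gaussian noise and the minimax risk, where the supremum is outside the expectation, Donoho [5] showed that affine estimates of a single functional are optimal up to a small constant. Foucart and Paouris [8] studied a single functional with the supremum inside the expectation. For $p$ functionals one can treat each coordinate separately and apply a union bound, as Juditsky and Nemirovski [10] do. This costs a factor of order $\log p$ in the amount of data, and we know of no better valid bound in the literature for general convex sets.

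Theorem 1 of [15] asserts that the factor is exactly one. Its proof replaces the set $W$ of noise sequences on which a given algorithm succeeds by a convex set of at least the same probability [15, Proposition 1], and then applies Smolyak's theorem. We show that this replacement is not always possible.

The difficulty is related to a problem of Talagrand [18], who asked whether a bounded number of sums of a set of large Gaussian measure must contain a large convex set. Following work of Song [16], Hua, Song and Tudose [9] proved that three summands suffice, up to a constant dilation. Talagrand had already shown that two do not. The accuracy of an algorithm constrains only the two-term sum $W-W$, so the theorem of [9] does not apply here.

In Section II we formulate the problem and give a scalar counterexample to exact optimality. Section III contains the main result. An affine algorithm matches any given algorithm, at the same confidence and within a factor $1+\delta$ in error, using $\delta^{-1}(\log\log p)^{4+o(1)}$ times the data. The bound does not depend on the set of systems, the measurements or the confidence level. Small values of $\delta$ matter because unmodeled dynamics can create an error floor, which further data cannot remove. In Section IV we show that a power of $\log\log p$ is necessary for every fixed $\delta$. The geometric result behind the upper bound is proved in the appendix.

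*a) Notation:* $|\cdot|$ is the Euclidean norm of a vector or tensor, and $B$ is the closed Euclidean unit ball. The letters $c,C,C_0$ denote positive absolute constants, and $c,C$ may change between occurrences. Logarithms are natural unless a base is shown. $G$ is a standard Gaussian vector, independent of the other variables unless stated otherwise. We write $\mathcal N_s$ for the law of $\sqrt s\,G$, $Q$ for the standard normal tail, and $P_sf(y)=Ef(y+\sqrt s\,G)$.

A random vector $X$ is *subgaussian* if $Ee^{\langle\theta,X\rangle}\le e^{|\theta|^2/2}$ for all $\theta$. For such $X$ and any finitely valued $U$,
$$E\big|E[X\mid U]\big|^2\le 2I(X;U),\tag{1}$$
where $I$ is mutual information. This is the Donsker–Varadhan inequality with $\theta=E[X\mid U=u]$; see [20].

## II. PROBLEM FORMULATION

Let $\mathcal S$ be a nonempty convex subset of a real linear space. Let $\Lambda$ and $\Phi=(\phi_1,\dots,\phi_p)$ be linear maps from this space to $\mathbb R^n$ and $\mathbb R^p$. We observe
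$$y=\Lambda h+w,\qquad h\in\mathcal S,\quad w\sim\mathcal N_1,\tag{2}$$
and wish to estimate $\Phi h$. Any nonsingular noise covariance can be absorbed into $\Lambda$.

*Definition 1:* An algorithm $\hat\Phi$ is *$(\gamma,\xi)$-accurate* if there is a Borel set $W$ with $\mathrm{Prob}\{w\in W\}\ge1-\xi$ such that
$$\|\Phi h-\hat\Phi(\Lambda h+w)\|_\infty\le\gamma\quad\text{for all }h\in\mathcal S,\ w\in W.\tag{3}$$

We measure the amount of data by the number of repetitions of (2), with the same $h$ and independent noise.

*Definition 2:* For $\delta\ge0$, let $m_p(\delta)$ be the least positive integer $m$ with the following property. For every problem with $p$ functionals, every $\gamma>0$ and every $0<\xi\le1/8$, if some algorithm is $(\gamma,\xi)$-accurate, then some affine algorithm using $m$ repetitions is $((1+\delta)\gamma,\xi)$-accurate.

The number $n$ is arbitrary here. Hence if the best algorithm needs $k$ runs of an experiment for error $\gamma$, an affine one needs at most $k\,m_p(\delta)$ runs for error $(1+\delta)\gamma$. Theorem 1 of [15] would give $m=1$ at $\delta=0$ for balanced $\mathcal S$. This fails already in one dimension.

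*b) Example:* Let $y=h+w$, $\mathcal S=[-1,1]$, $\Phi h=h$ and $\gamma=1/2$. The worst-case error of $\alpha y+\beta$ is $|1-\alpha|+|\alpha w+\beta|$. This is at most $1/2$ only on an interval of length at most one. So no affine algorithm succeeds with probability above $\mathrm{Prob}\{|w|\le1/2\}$. The algorithm that reduces $y$ modulo $4$ to $[-2,2)$ succeeds on the strictly more probable set $[-1/2,1/2]+4\mathbb Z$. ■

To express accuracy geometrically, put
$$\mathcal S_0=\tfrac12(\mathcal S-\mathcal S),\qquad T_\gamma=\{\Lambda h:\ h\in\mathcal S_0,\ \|\Phi h\|_\infty>\gamma\}.$$
The next lemma is classical [17], [19].

*Lemma 1:* An algorithm satisfying (3) exists if and only if $W-W$ is disjoint from $2T_\gamma$. If $W$ is convex, balanced and disjoint from $T_\gamma$, the algorithm can be taken affine. It can be taken linear if $\mathcal S$ is also balanced.

*Proof:* For $y\in\Lambda\mathcal S+W$, let $u_j(y)$ and $l_j(y)$ be the supremum and infimum of $\phi_j(h)$ over all $h\in\mathcal S$ with $y-\Lambda h\in W$. Disjointness says exactly that $u_j-l_j\le2\gamma$ for all $j$. This is necessary for (3), and the midpoint algorithm shows that it is sufficient.

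If $W$ is convex and balanced, then $W-W=2W$, the function $u_j-\gamma$ is concave, and $l_j+\gamma$ is convex. Both are finite on the same convex set, so an affine function lies between them [14, Theorem 31.1]. If $\mathcal S$ is balanced, comparing $(h,w)$ with $(-h,-w)$ shows that the constant term can be dropped. ■

## III. NEARLY OPTIMAL ALGORITHMS FOR CONVEX PROBLEMS

Throughout this section and the next, let
$$M=16+2\log(2p),\qquad L=\log M,$$
so that $L$ is of order $\log\log p$ for large $p$. We use the convention $1/0=\infty$.

**Theorem 1:** For all $p\ge1$ and $0\le\delta\le1$,
$$m_p(\delta)\le C\min\Big\{\frac{L^4\log L}{\delta},\ M^{1/3}\Big\}.\tag{4}$$
The affine algorithm uses only the average of the repetitions. It is linear when $\mathcal S$ is balanced.

*Remark:* The set $\mathcal S$ need not be balanced, bounded or closed. The proof also allows $M=16+n$ if this is smaller, since a subgaussian vector in $\mathbb R^n$ satisfies $E|X|^2\le n$.

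*Proof:* We use two facts, both proved in the appendix. The first is a form of a theorem of Dadush, Garg, Lovett and Nikolov [4], which is used for a similar purpose in [16].

*Lemma 2:* For every $T\subset\mathbb R^n$, at least one of the following holds.

1) There is an open convex balanced set $K$, disjoint from $T$, with $\mathcal N_1(K)\ge1/2$.
2) There is a finitely valued $X\in T$ with $E\cosh\langle\theta,X\rangle\le e^{5|\theta|^2/2}$ for all $\theta$.

The second fact is the main new step.

**Proposition 1:** Let $M\ge16$, $L=\log M$ and $0\le\eta\le1$. Let $X$ be finitely valued and subgaussian, with $E|X|^2\le M$. Let $D$ be a compact convex balanced set containing its values. Suppose that
$$t\ge C_0\min\{\eta^{-1}L^4\log L,\ M^{1/3}\},$$
and that $A$ is compact with $\mathcal N_t(A)\ge2/3$. Then $A-A$ meets $2(x+\eta D)$ for some value $x$ of $X$.

Let $W$ be the noise set of a $(\gamma,\xi)$-accurate algorithm. Let $m\ge200$ be an integer that is at least a large constant times the minimum in (4). Put
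$$\gamma'=(1+\delta)\gamma,\qquad z=Q^{-1}(\xi),\qquad r=z/\sqrt m.$$
We claim that there is an open convex balanced set $K$, disjoint from $T_{\gamma'}+rB$, with $\mathcal N_{1/m}(K)\ge1/2$.

The claim implies the theorem. Indeed, $K+rB$ is disjoint from $T_{\gamma'}$, and Gaussian isoperimetry gives $\mathcal N_{1/m}(K+rB)\ge1-\xi$. The averaged noise has law $\mathcal N_{1/m}$, so Lemma 1 supplies the algorithm.

*Step 1: a noise set with a margin.* Let $F=P_{1/2}\mathbf 1_W$. By Lemma 1,
$$F(x+u)+F(x-u)\le1\quad\text{for all }x\in\mathbb R^n,\ u\in T_\gamma.$$
Let $A_0=\{F>1-Q(\sqrt2\,r)\}$. The Neyman–Pearson lemma gives $F>1/2$ on $A_0+rB$. Therefore
$$(A_0-A_0)\cap2(T_\gamma+rB)=\emptyset.\tag{5}$$
Put $\alpha=\sqrt{2/m}\le0.1$. Log-concavity of $Q$ gives $2Q(\alpha z)\ge(2\xi)^\alpha$. By Markov's inequality,
$$\mathcal N_{1/2}(A_0^c)\le \xi/Q(\alpha z)\le(2\xi)^{1-\alpha}<1/3.$$
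Choose a compact $A\subset A_0$ with $\mathcal N_{1/2}(A)\ge2/3$.

*Step 2: a subgaussian obstruction.* Suppose that the claim fails, and put $\lambda=\sqrt{m/5}$. Lemma 2, applied to $\sqrt m\,(T_{\gamma'}+rB)$, gives a finitely valued triple $(X,h,e)$ with
$$X=\Lambda h+e,\qquad h\in\mathcal S_0,\qquad\|\Phi h\|_\infty>\gamma',\qquad|e|\le r,$$
and $E\cosh\langle\theta,\lambda X\rangle\le e^{|\theta|^2/2}$.

Let $\gamma''>\gamma'$ be the least value of $\|\Phi h\|_\infty$. Multiply the triple by $\gamma''/\|\Phi h\|_\infty$ and by an independent random sign. Then $\lambda X$ is subgaussian and $\|\Phi h\|_\infty=\gamma''$.

Let $J$ be the index and sign of a coordinate attaining this norm, and replace the triple by its conditional expectation given $J$. Convexity preserves all the properties just listed. Since $J$ takes at most $2p$ values, (1) now gives $E|\lambda X|^2\le M$.

*Step 3: contradiction.* Let $\eta=\delta/4$, and let $D$ be the convex hull of the values of $\pm X$. For any value $x$ of $X$, each point of $(1-\eta)x+\eta D$ has the form $\Lambda h'+e'$, where $h'\in\mathcal S_0$, $|e'|\le r$ and
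$$\|\Phi h'\|_\infty\ge(1-2\eta)\gamma''>(1-\delta/2)(1+\delta)\gamma\ge\gamma.$$
Thus $(1-\eta)x+\eta D\subset T_\gamma+rB$. Proposition 1, applied to $(1-\eta)\lambda X$, $\lambda D$ and $\lambda A$ with $t=m/10$, contradicts (5). ■

### A. Extensions

The theorem extends to any norm if a linear program follows the affine stage.

*Corollary 1:* Let $\Phi$ take values in $\mathbb R^d$, $d\ge16$, and measure errors in an arbitrary norm. Suppose that some algorithm is $(\gamma,\xi)$-accurate, with $0<\xi\le1/8$. Then an affine map followed by a linear program is $(3\gamma,\xi)$-accurate with $C(\log d)^4\log\log d$ repetitions.

*Proof:* A $1/5$-net of the dual sphere gives at most $11^d$ functionals with $\frac45\|x\|\le\max_j|v_j(x)|\le\|x\|$. Theorem 1 with $\delta=1/5$ gives affine estimates $\hat v_j$ of $v_j(\Phi h)$ with error at most $6\gamma/5$. A minimizer of $\max_j|v_j(x)-\hat v_j|$ is within $\frac54\cdot2\cdot\frac65\gamma=3\gamma$ of $\Phi h$. ■

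For a single functional, the assertion of [15] is correct up to a lower-order term in the confidence level.

*Theorem 2:* Let $p=1$ and $0<\xi<1/2$. If some algorithm is $(\gamma,\xi)$-accurate, then an affine algorithm using the same data is $(\gamma,\min\{2\xi,\ \xi+8\xi^3\})$-accurate.

*Proof:* We may assume that the convex set $\mathcal C=\{\Lambda h:h\in\mathcal S_0,\ \phi_1(h)>\gamma\}$ is nonempty. Let $d$ be its distance from the origin, and take $x\in\mathcal C$. By Lemma 1, $x\ne0$.

Run a Brownian motion in $\mathbb R^n$. Form a second one by reversing the increments along $x$ until that component first reaches $\pm|x|$, and by copying them afterwards. (A related coupling appears in [12].) If this level is reached by time one, the endpoints differ by $\pm2x$, so at least one of them lies outside $W$. Letting $|x|\to d$ and using the reflection principle gives
$$2\xi\ge\max\{2Q(d),\ 4Q(d)-4Q(3d)\}.$$
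In particular $d>0$. An open symmetric slab of half-width $d$ is disjoint from $\mathcal C\cup-\mathcal C=T_\gamma$. Lemma 1 gives an affine algorithm with failure probability at most $\xi'=2Q(d)\le2\xi$. By log-concavity, $2Q(3d)\le(\xi')^3$, so also $\xi'\le\xi+8\xi^3$. ■

## IV. LOWER BOUNDS FOR LINEAR ALGORITHMS

We now show that the dependence on $p$ cannot be removed, whatever constant loss in accuracy is allowed.

**Theorem 3:** For all $p\ge1$ and $\delta\ge0$,
$$m_p(\delta)\ge\frac{c\,L}{(1+\delta)^3}\,\min\{L,\ \log(2+1/\delta)\}.$$

*Remark:* In the examples, $\mathcal S$ is a balanced polytope and $\Lambda$ is the identity. They are therefore FIR identification problems with an impulse input. Taking $m=1$ shows that, on the same data, the best affine algorithm can have $c(\log\log p)^{1/3}$ times the optimal error.

*Proof:* Let $q=1/k$ for a large integer $k$, and let $n\ge q^{-5}$ be a multiple of $k$. For $I\subset\{1,\dots,n\}$ of size $qn$, put $s_I=\mathbf 1_I-q\mathbf 1$. Then $|s_I|^2=q(1-q)n$ and $\|s_I\|_1\le2qn$.

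As in Talagrand's example [18], we define a noise set through empirical distributions. Let $W_n$ consist of those $w\in\mathbb R^n$ whose empirical distribution is within $q^2$ of the standard normal law in the $1$-Wasserstein distance. This distance has mean at most $C/\sqrt n$ and is $n^{-1/2}$-Lipschitz in $w$. For small $q$, Gaussian concentration gives
$$\mathcal N_1(W_n^c)\le e^{-nq^4/8}.\tag{6}$$

*Lemma 3:* If $b\ne0$ and $2(bs_I+e)\in W_n-W_n$, then
$$|b|\,e^{-5/b^2}\le2\Big(q+\frac{\|e\|_1}{qn}\Big).$$

*Proof:* Let $g(w)=n^{-1}\sum_j\exp(\mathrm i\pi w_j/b)$ and $\rho=\exp(-\pi^2/(2b^2))$. On $W_n$ we have $|g-\rho|\le\pi q^2/|b|$. Adding $2bs_I$ to $w$ multiplies $g$ by $\exp(-2\pi\mathrm iq)$. Adding $2e$ changes it by at most $2\pi\|e\|_1/(|b|n)$. Hence
$$4q\rho\le\rho\,|1-\exp(-2\pi\mathrm iq)|\le\frac{2\pi}{|b|}\Big(q^2+\frac{\|e\|_1}n\Big).\qquad■$$

*The construction.* Fix $a>0$ and an integer $N\ge1$, and put $n_l=q^{-5l}$. A *path* is a sequence $j=(I_1,\dots,I_N)$, where $I_l\subset\{1,\dots,n_l\}$ has size $qn_l$. To each prefix $(I_1,\dots,I_{l-1})$, $1\le l\le N$, assign its own block of $n_l$ coordinates. Write $h^{j,l}$ for the block of $h$ assigned to the prefix of $j$ of length $l-1$.

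Let $h_j$ equal $as_{I_l}$ on the $l$th block along $j$, and zero elsewhere. Define
$$\mathcal S=\mathrm{conv}\{\pm h_j\},\qquad\phi_j(h)=\frac1N\sum_{l=1}^N\frac{\langle s_{I_l},h^{j,l}\rangle}{a|s_{I_l}|^2}.$$
Then $\phi_j(h_j)=1$, and there are at most $4^{n_N}$ functionals.

Let $W$ consist of the noise vectors all of whose blocks lie in the corresponding sets $W_{n_l}$. By (6), for small $q$,
$$\mathcal N_1(W^c)\le\sum_{l\ge1}4^{n_{l-1}}e^{-n_{l-1}/(8q)}\le1/8.$$
Choose $k$ as large as possible subject to $4^{n_N}\le p$, and pad $\Phi$ with zero functionals. When $L\ge CN$, this makes $q$ as small as required and gives $\log k\ge cL/N$. For the choices of $N$ below, the theorem is trivial when $L<CN$.

*Affine algorithms.* We show that an affine $(\gamma',1/8)$-accurate algorithm with $\gamma'<1$ needs
$$m\ge c\,a^{-2}\log k\tag{7}$$
repetitions. This argument works for every $k\ge2$ and all block lengths divisible by $k$.

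Split every block into groups of $k$ coordinates. Given a Gaussian vector $G$, build a path $J$ recursively, letting $I_l$ consist of the position of the maximum in each group of the current block. By symmetry, $E[G\mid J]=\beta h_J$ with $\beta\ge c\sqrt{\log k}/a$.

Apply this to $G=m^{-1/2}\sum_iw_i$, where $\mathbf w=(w_1,\dots,w_m)$ is the full noise. Then
$$E[\mathbf w\mid J]=\beta m^{-1/2}(h_J,\dots,h_J).$$
The set $W'$ on which the affine algorithm succeeds is closed and convex. The set $K=W'\cap-W'$ has probability at least $3/4$. By Lemma 1, it contains no vector $(h_j,\dots,h_j)$.

The set $K$ does contain the unit ball, since a slab of half-width one has probability below $3/4$. So its gauge is $1$-Lipschitz with median at most one, and hence has mean at most two. Jensen's inequality gives $\beta/\sqrt m\le2$, which is (7).

*Small $\delta$.* Take $N=1$, $n=n_1$ and $\eta=\max\{\delta,q\}$, and assume $27\eta\le e^{-5}$. Choose $a\le1$ with $ae^{-5/a^2}=27\eta$. Then $a^{-2}\ge\frac16\log(1/(27\eta))$.

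Each $h\in\mathcal S$ is $a$ times the projection onto $\mathbf 1^\perp$ of a vector $u$ with $\|u\|_\infty\le1$ and $\|u\|_1\le qn$. If $\phi_I(h)>1-\eta$, then $\sum_{i\in I}u_i\ge(1-3\eta)qn$. Consequently
$$\|u-\mathbf 1_I\|_1\le6\eta qn,\qquad\|h-as_I\|_1\le12a\eta qn.$$
If also $2h\in W-W$, Lemma 3 would give $27\eta\le26\eta$. By symmetry and Lemma 1, some algorithm is therefore $(1-\eta,1/8)$-accurate. Since $(1+\delta)(1-\eta)<1$, (7) proves the theorem for $\delta\le e^{-5}/27$.

*Remaining $\delta$.* Take $a=4(1+\delta)$ and $N=\lceil4800(1+\delta)\rceil$. Let $h=\sum_i\lambda_ih_i$ with $\sum_i|\lambda_i|\le1$, and suppose $2h\in W-W$. Fix a path $j$. Let $\alpha_l$ be the sum of $\lambda_i$ over the paths that agree with $j$ through level $l$. Let $\rho_l$ be the sum of $|\lambda_i|$ over those that first differ from $j$ at level $l$. Then $\sum_l\rho_l\le1$, and
$$h^{j,l}=a\alpha_ls_{I_l}+e_l,\qquad\|e_l\|_1\le2a\rho_lqn_l.$$
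If $a|\alpha_l|\ge1$ and $q\le e^{-5}/4$, Lemma 3 gives $|\alpha_l|\le8e^5\rho_l$. Therefore
$$|\phi_j(h)|\le\frac1N\sum_l(|\alpha_l|+\rho_l)\le\frac1a+\frac{1200}N\le\frac1{2(1+\delta)}.$$
By Lemma 1, some algorithm is $(1/(2(1+\delta)),1/8)$-accurate. Now (7) gives $m_p(\delta)\ge cL/(1+\delta)^3$. ■

The next example shows that Theorem 1 fails if the competing algorithm is only assumed accurate for each system separately. Minimax lower bounds alone therefore cannot prove it.

*c) Example:* Use the construction with $N=1$, $q=1/4$, a large block length $n$ and $a=Cn^{-1/6}\le1$. Put $\eta=10^{-4}$. Estimate every functional by $\eta\,\mathrm{sign}\sum_i(y_i^3-3y_i)$.

If $\|\Phi h\|_\infty\le1-2\eta$, the error is at most $1-\eta$. Otherwise we may assume by symmetry that $\phi_I(h)>1-2\eta$ for some $I$. Since $|h|\le a|s_I|$, this gives $|h-as_I|\le0.02a|s_I|$. Then all coordinates of $\Phi h$ lie in $[-1/2,1]$, and $\sum_ih_i^3\ge a^3n/16$.

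The statistic has mean $\sum_ih_i^3$ and variance at most $33n$. So, for large $C$ and each fixed $h$, the error is at most $1-\eta$ with probability at least $7/8$. Yet by (7), an affine $(1-\eta^2,1/8)$-accurate algorithm needs $cn^{1/3}\ge c(\log p)^{1/3}$ repetitions. ■

## V. CONCLUSIONS

Linear algorithms are not exactly optimal for uniform identification. For any fixed relative loss in accuracy, however, their worst-case cost in data is $(\log\log p)^{\Theta(1)}$, and this holds over all convex sets. We have not determined the exponent, which lies between $1$ and $4$. With no loss in accuracy, a wider gap remains between $(\log\log p)^2$ and $(\log p)^{1/3}$. Our proof shows that the weights exist and does not address the cost of computing them.

## VI. APPENDIX

**(Proof of Lemma 2)** Let $\mathcal G$ be the closed convex hull, under locally uniform convergence, of the functions $x\mapsto e^{-|\theta|^2/2}\cosh\langle\theta,x\rangle$. Its members are even, convex, nonnegative and bounded by $e^{|x|^2/2}$. Hence $\mathcal G$ is compact. By Fatou's lemma, $Eg(G)\le1$ for each $g\in\mathcal G$.

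Suppose that some $g\in\mathcal G$ is at least $2$ on $T$. Then $K=\{g<2\}$ gives the first alternative.

Otherwise, by compactness, there is a finite $T_0\subset T$ with $\min_{T_0}g<2$ for all $g\in\mathcal G$. The minimax theorem gives a random $X\in T_0$ with
$$E\cosh\langle\theta,X\rangle\le2e^{|\theta|^2/2}\quad\text{for all }\theta.$$
This proves the required bound for $|\theta|\ge1$. For $|\theta|\le1$, use $\cosh(su)-1\le s^2(\cosh u-1)$ for $0\le s\le1$, together with $2\sqrt e-1<5/2$. ■

**(Proof of Proposition 1)** Call a centered, finitely valued random vector $V$ *regular* if $\Xi=V+2G$ satisfies the Poincaré inequality
$$\mathrm{Var}\,g(\Xi)\le8\,E|\nabla g(\Xi)|^2\tag{8}$$
for every smooth $g$ with polynomially bounded gradient. The inequality extends to tensor-valued $g$ by summing over coordinates.

We first split $X$ into $O(L)$ conditionally regular increments. We then show that independent noise can turn a regular vector into a nearly Gaussian one. Finally, we show that the same noise works for the negative of that vector, up to an error controlled by $D$.

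The first lemma is in the spirit of Eldan's low-entropy decompositions [6]. It uses the convex-envelope description of maximal correlation from [1].

*Lemma 4:* If $X$ is finitely valued and subgaussian, there is a finitely valued $U$ such that $X-E[X\mid U]$ is regular given each value of $U$, and
$$E\big|E[X\mid U]\big|^2\le\tfrac12E|X|^2.$$

*Proof:* Let $\mu$ be the law of $X$, and let $Y=X+2G$. For laws $\nu$ on the support of $\mu$, put
$$\Psi(\nu)=\mathsf h(\nu*\mathcal N_4)-\tfrac12H(\nu),$$
where $\mathsf h$ is differential entropy and $H$ is Shannon entropy. By continuity and Carathéodory's theorem, some finite decomposition $\mu=\sum_u\pi_u\mu_u$ minimizes $\sum_u\pi_u\Psi(\mu_u)$. Let $U$ be its label. Comparison with the trivial decomposition gives
$$I(X;U)\le2I(Y;U)\le2I(Y;X)\le E|X|^2/4.$$
The second-moment bound follows from (1).

Now condition on $U=u$, and let $\varphi(X)$ have mean zero. Splitting $\mu_u$ equally into $(1\pm\varepsilon\varphi)\mu_u$ cannot lower the objective. This split multiplies the density of $Y$ by $1\pm\varepsilon E[\varphi\mid Y]$. Expanding to second order in $\varepsilon$ gives
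$$E\big(E[\varphi\mid Y]\big)^2\le\tfrac12E\varphi^2.$$
The adjoint operator has the same norm, so $\mathrm{Var}\,E[g(Y)\mid X]\le\frac12\mathrm{Var}\,g(Y)$. The Gaussian Poincaré inequality then gives
$$\mathrm{Var}\,g(Y)\le2E\,\mathrm{Var}(g(Y)\mid X)\le8E|\nabla g(Y)|^2.\qquad■$$

In the next two lemmas, $V$ is regular, $v^2=E|V|^2$, $\Xi=V+2G$, and
$$\omega(\tau)=\exp\Big(-\frac{\tau-4}{16\log\tau}\Big).$$

*Lemma 5:* For each $\tau\ge4$, there is a random vector $Z$, independent of $(V,\Xi)$, such that the law of $Z+\Xi$ is within $v\,\omega(\tau)$ of $\mathcal N_\tau$ in total variation.

*Proof:* Let $\mathcal D(\tau)$ be the least relative entropy of $Z+\Xi$ with respect to $\mathcal N_\tau$, over all independent $Z$. These laws form a weakly closed convex set, so the minimum is attained. Taking $Z=0$ and using convexity gives $\mathcal D(4)\le v^2/8$. By data processing, $\mathcal D$ is nonincreasing.

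Fix $\tau$ and an optimal $Z$. Put $Y_0=Z+\Xi$ and $Y_s=Y_0+\sqrt s\,G$. Let $u_s$ be the log-density of $Y_s$ relative to $\mathcal N_{\tau+s}$, and let $J(s)=E|\nabla u_s(Y_s)|^2$. The vector $Y_s$ has a finite second moment. Its law is a Gaussian convolution, so $u_s$ is smooth and $\nabla u_s$ grows at most linearly.

Csiszár's projection inequality [3, Theorem 2.2] gives $\int u_0\,d\nu\ge\mathcal D(\tau)$ for every competing law $\nu$ of finite relative entropy. In particular, $Eu_0(z+\Xi)\ge\mathcal D(\tau)$ for every $z$. Averaging over the law of $Z$ gives equality. So $Z$ is almost surely a minimizer of this function of $z$, and
$$E[\nabla u_0(Y_0)\mid Z]=0.\tag{9}$$

If $\rho_s$ is the density of $Y_s$, then
$$E[\nabla\log\rho_0(Y_0)\mid Y_s]=\nabla\log\rho_s(Y_s),\qquad E[Y_0\mid Y_s]=Y_s+s\nabla\log\rho_s(Y_s).$$
Hence $\nabla u_s(Y_s)=\frac\tau{\tau+s}E[\nabla u_0(Y_0)\mid Y_s]$. With $g=P_s\nabla u_s$, it follows that
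$$J(s)=\frac\tau{\tau+s}E\langle\nabla u_0(Y_0),g(Y_0)\rangle.$$
Jensen's and Bessel's inequalities give $E|g(Y_0)|^2\le J(s)$ and $E|\nabla g(Y_0)|^2\le J(s)/s$. By (9), we may subtract $E[g(Y_0)\mid Z]$ from $g(Y_0)$ and apply (8) conditionally on $Z$. The Cauchy–Schwarz inequality then yields
$$J(s)\le\Big(\frac\tau{\tau+s}\Big)^2\min\{1,8/s\}\,J(0).$$

By de Bruijn's identity, the relative entropy of $Y_s$ with respect to $\mathcal N_{\tau+s}$ has derivative $-J(s)/2$. It tends to zero as $s\to\infty$. Integrating, as in the proof of the HSI inequality [11], gives $\mathcal D(\tau)\le4J(0)\log\tau$.

Each $Y_s$ is also a competitor for $\mathcal D(\tau+s)$. So wherever $\mathcal D$ is differentiable,
$$\mathcal D'(\tau)\le-\frac{J(0)}2\le-\frac{\mathcal D(\tau)}{8\log\tau}.$$
Since $\mathcal D$ is nonincreasing, this implies $\mathcal D(\tau)\le v^2\omega(\tau)^2/8$. Pinsker's inequality completes the proof. ■

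The last lemma combines two known devices. One is the construction of higher-order Stein kernels from a Poincaré inequality [2], [7]. The other is the use of Bernstein's inequality in Pisier's bound on the $K$-convexity constant [13].

*Lemma 6:* Let $f:\mathbb R^n\to[0,1]$ be Borel, let $s\ge8$, and put
$$\mathcal E_s(V)=\sup_y\big|EP_sf(y+V)-EP_sf(y-V)\big|.$$
Then
$$\mathcal E_s(V)\le Cv\,s^{-3/2}.\tag{10}$$
Suppose also that $|\langle\nabla P_{s/2}f(y),V\rangle|\le\kappa$ for all $y$ and all values of $V$. Then, for any integer $d\ge2$ and any $\tau$ with $32(d+1)\le\tau\le s/32$,
$$\mathcal E_s(V)\le C\frac{d^2\tau}s\big(\kappa+2^{-d}v+v^2\omega(\tau)\big)+C2^{-d}v.\tag{11}$$

*Proof:* We define random tensors $\Gamma_k$ recursively, starting from $\Gamma_0=V$. Let $\chi$ range over tensor-valued functions that are bounded together with all their derivatives. By (8), the functional
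$$\nabla\chi(\Xi)\mapsto E\langle\chi(\Xi),\Gamma_k-E\Gamma_k\rangle$$
is well defined and has norm at most $\sqrt8\,\|\Gamma_k\|_{L^2}$. Let $\Gamma_{k+1}$ represent it in $L^2$ with the same norm. Then $\|\Gamma_k\|_{L^2}\le8^{k/2}v$, and
$$E\langle\chi(\Xi),\Gamma_k\rangle=\langle E\chi(\Xi),E\Gamma_k\rangle+E\langle\nabla\chi(\Xi),\Gamma_{k+1}\rangle.\tag{12}$$

Put $F=P_{s/2}f$. The Hermite expansion gives $|\nabla^kF|^2\le k!\,(2/s)^k$. Define
$$\Pi(a,y)=\sum_{k=1}^{d-1}a^k\langle\nabla^{k+1}F(y),E\Gamma_k\rangle,\qquad\beta_k=8^{k/2}\Big(\frac{2(k+1)}s\Big)^{(k+1)/2}.$$
The $k$th term of $\Pi$ is at most $|a|^k\beta_kv$ in absolute value. Iterating (12) and using $EV=0$, we obtain for all $z$ and $a$
$$\big|E\langle\nabla F(z+a\Xi),V\rangle-E\,\Pi(a,z+a\Xi)\big|\le|a|^d\beta_dv.\tag{13}$$

Take two independent copies $(V_i,\Xi_i)$ of $(V,\Xi)$. For $0\le\vartheta\le\pi$, set
$$Y_\vartheta=y+\sqrt{s/2-4}\;G+\Xi_1\cos\vartheta+\Xi_2\sin\vartheta.$$
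This vector is $y+V_1\cos\vartheta+V_2\sin\vartheta$ plus an independent vector with law $\mathcal N_{s/2}$. We must therefore bound $|g(0)-g(\pi)|$, where $g(\vartheta)=EF(Y_\vartheta)$. Its derivative is
$$g'(\vartheta)=E\langle\nabla F(Y_\vartheta),\,-V_1\sin\vartheta+V_2\cos\vartheta\rangle.$$
Fix $\vartheta$, and let $\mathsf P(a)=E\,\Pi(a,Y_\vartheta)$. This is a polynomial of degree less than $d$, with $\mathsf P(0)=0$. Apply (13) to each copy, conditionally on the remaining variables. This gives
$$\big|g'(\vartheta)+\mathsf P(\cos\vartheta)\sin\vartheta-\mathsf P(\sin\vartheta)\cos\vartheta\big|\le2\beta_dv.\tag{14}$$
The linear term of $\mathsf P$ cancels in (14). Taking $d=2$ proves (10).

For (11), put $R=\sqrt{s/(2\tau)}\ge4$. Our assumptions give $R^k\beta_k\le2^{-k}$ for $k\le d$. Hence $|\Pi(a,\cdot)|\le v$ whenever $|a|\le R$.

For such $a$, the vector $Y_\vartheta$ has the law of $Y'+a\sqrt\tau\,G$ for some independent $Y'$, because $a^2\tau\le s/2$. By Lemma 5, replacing $\sqrt\tau\,G$ by $Z+\Xi$ changes the mean of $\Pi(a,\cdot)$ by at most $2v^2\omega(\tau)$. We then apply (13) conditionally on $Y'+aZ$ and obtain
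$$\sup_{|a|\le R}|\mathsf P(a)|\le\kappa+2^{-d}v+2v^2\omega(\tau)=:b.$$
Bernstein's inequality states that $|\mathsf P'(a)|\le db/\sqrt{R^2-a^2}$ for $|a|<R$. Applying it again on $[-R/2,R/2]$ gives $|\mathsf P''|\le3d^2b/R^2$ on $[-1,1]$. Thus $\mathsf P$ differs from its linear term by at most $3d^2b/(2R^2)$ there. Inserting this in (14) and integrating over $\vartheta$ proves (11). ■

We can now prove Proposition 1. For $\eta>0$, let
$$f(y)=\Big(1-\eta^{-1}\inf_{a\in A}\|y-a\|_D\Big)_+,$$
where $\|\cdot\|_D$ is the gauge of $D$. For $\eta=0$, let $f=\mathbf 1_A$. In both cases $\mathbf 1_A\le f\le1$, and $f$ vanishes outside $A+\eta D$. For $\eta>0$ we also have $|\langle\nabla P_sf,u\rangle|\le2/\eta$ for all $s>0$ and $u\in2D$. Define
$$\psi_s(x)=\sup_z\big[P_sf(z+x)+P_sf(z-x)\big].$$

It suffices to prove that $E\psi_s(X)>1$ for some $s>0$. Indeed, there are then a value $x$ of $X$ and a point $z$ with $f(z+x)+f(z-x)>1$. Both $z+x$ and $z-x$ lie in $A+\eta D$, so $A-A$ meets $2(x+\eta D)$.

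Let $V$ be regular and $\tau\ge4$. Absorbing $2G$ into the vector of Lemma 5 gives $Z'$, independent of $V$, such that the law of $Z'+V$ is within $v\,\omega(\tau)$ of $\mathcal N_\tau$. For every $z$,
$$\psi_s(x+V)\ge P_sf(z+x+Z'+V)+P_sf(z-x+Z'-V).$$
Take expectations, and replace $-V$ by $V$ in the second term at a cost of at most $\mathcal E_s(V)$. Then replace $Z'+V$ by $\sqrt\tau\,G$ in both terms, and take the supremum over $z$. The result is
$$E\psi_s(x+V)\ge\psi_{s+\tau}(x)-2v\,\omega(\tau)-\mathcal E_s(V).\tag{15}$$

Fix a small absolute constant $\varepsilon>0$. Choose an integer $d\ge2$ with $d=O(L)$, and $\tau=O(L\log L)$ with $\tau\ge32(d+1)$, such that
$$2^{-d}\le\varepsilon/M,\qquad\omega(\tau)\le\varepsilon/M.$$
The implied constants depend only on $\varepsilon$. Let $N=\lceil\log_2M\rceil$. Since $L^2\log L\le CM^{1/3}$, a large $C_0$ ensures that $t\ge\max\{2N\tau,64\tau\}$. Put $s_k=t-(N-k)\tau$, so that $s_k\ge t/2$ for $0\le k\le N$.

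Starting from $X_0=X$, apply Lemma 4 repeatedly to obtain $X_{k+1}=E[X_k\mid U_k]$. Each $X_k$ is finitely valued and subgaussian, lies in $D$, and satisfies $E|X_k|^2\le2^{-k}M$. Given $U_k$, the increment $V_k=X_k-X_{k+1}$ is regular and lies in $2D$. Its conditional second moment $v_k^2$ satisfies
$$\sum_kEv_k^2\le2M,\qquad\sum_kEv_k\le4\sqrt M.$$

Since $E|X_N|\le1$ and $|\nabla P_tf|\le t^{-1/2}$, we have $E\psi_t(X_N)\ge4/3-2/\sqrt t$. Apply (15) conditionally on each $U_k$, with $s=s_k$, and sum over $k$. This gives
$$E\psi_{s_0}(X)\ge\frac43-\frac2{\sqrt t}-8\varepsilon-\sum_{k<N}E\,\mathcal E_{s_k}(V_k),$$
where $\mathcal E_{s_k}(V_k)$ refers to the conditional law of $V_k$.

By (10), the last sum is at most $C\sqrt M\,t^{-3/2}$. When $\eta>0$, (11) with $\kappa=2/\eta$ shows that it is also at most
$$C\,\frac{Nd^2\tau}{\eta t}+C\varepsilon,\qquad\text{where }Nd^2\tau=O(L^4\log L).$$
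Choose $\varepsilon$ small and then $C_0$ large. Under either lower bound on $t$, we obtain $E\psi_{s_0}(X)>1$. ■
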